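# A short proof of the guarantees for egonet-based anomaly detection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The egonet test of Sengupta (2018) looks for a clique in a network by computing one binomial p-value per node, with the edge probability estimated from the same network. We give a short, self-contained proof that the test has the correct asymptotic level under the Erdős–Rényi model. Conditioning on the number of edges makes the estimate a constant, and an elementary binomial identity shows that this conditioning costs a factor $1+o(1)$. The argument yields a finite-sample bound and requires only that the edge probability tend to zero. We also show that, under the original assumptions, the false alarm rate is eventually strictly below the nominal level, and we shorten the proof that all clique nodes are detected.

**Keywords:** Egonet, Clique Detection, Erdős–Rényi Model, Plug-in p-value, Sufficient Statistic.

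## 1 Introduction

A small group of tightly connected nodes can be nearly invisible in global summaries of a network and yet conspicuous from the viewpoint of each member. The egonet method of Sengupta (2018) is built on this observation. It compares the number of edges among the neighbors of each node with a binomial distribution, and raises an alarm if one of the $n$ resulting p-values is below $\alpha/n$.

If the edge probability $p$ were known, a union bound would show that the false alarm rate is at most $\alpha$. The difficulty is that $p$ is replaced by the observed edge density $\hat p$, and the effect of this substitution must be controlled at tail probabilities of order $1/n$.

Our approach is to avoid comparing $\hat p$ with $p$. Given its number of edges, an Erdős–Rényi network has a distribution that does not depend on $p$. We may therefore compute conditional probabilities as if the observed density were the true parameter. Under that parameter the p-values are exactly valid before conditioning. Since one egonet involves a vanishing fraction of all node pairs, conditioning inflates its false alarm probability very little.

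The closest earlier work is the original proof in Sengupta (2018). It separates the cases $\hat p>p$ and $\hat p<p$, derives a concentration rate for $\hat p$ and two-sided degree bounds, and expands an incomplete beta function. It then controls the expansion with Hoeffding's inequality and a large deviation estimate of Arratia and Gordon (1989). This is the only proof known to us. A later revision by Bhadra and Sengupta concerns inhomogeneous networks; we have not been able to consult it, and our comparisons refer to the 2018 version.

Our tools have a long history. Removing a nuisance parameter by conditioning on a sufficient statistic is classical. For network scan statistics, Arias-Castro and Verzelen (2013, Section 4.3) remark that calibration at a fixed edge count resembles plug-in calibration. Pittel's inequality (see Janson et al., 2000, Section 1.4) transfers probability bounds to graphs with a fixed edge count, but loses a factor of the order of the square root of that count. Sharper comparisons for a small fraction of the coordinates appear in Diaconis and Freedman (1980, 1988). Our lemma is closest to Theorem 2 of Dümbgen et al. (2021), which bounds the ratio of hypergeometric to binomial probabilities. We prove the version we need directly.

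Our contribution is the reduction of the egonet guarantee to such a comparison. The resulting proof of asymptotic level uses Bayes' rule, one binomial identity, and an upper bound on the maximum degree.

Section 2 recalls the method, Section 3 states the results, and Section 4 discusses their scope. Complete proofs follow in the supplementary material.

## 2 The egonet method

Let $A$ be a simple undirected network on $n$ nodes, identified with its adjacency matrix. Write $N=\binom n2$, let $M$ be the number of edges, and put $\hat p=M/N$. For node $i$, let $d_i$ be its degree, let $n_i=\binom{d_i}{2}$, and let $e_i$ be the number of edges among its neighbors.

We write $P_q$ for the Erdős–Rényi law, in which pairs are joined independently with probability $q$. For an unknown $p\in(0,1)$, the hypotheses are as follows.

- $H_0$: the network has law $P_p$.
- $H_1$: the network is drawn from $P_p$, and then all pairs within a fixed set $\mathcal C$ of $m$ nodes are joined.

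For $X\sim\text{Binomial}(L,q)$, define
$$
b(k;L,q)=P[X=k],\qquad G(k;L,q)=P[X\ge k],\qquad \mu_L(q)=\max_k b(k;L,q).
$$
Under $P_q$, the conditional law of $e_i$ given the neighbors of $i$ is $\text{Binomial}(n_i,q)$. Hence
$$
P_q\big[G(e_i;n_i,q)<t\big]\le t\qquad\text{for all }t>0. \tag{1}
$$

Fix $\alpha\in(0,1)$. Node $i$ is *flagged* if $G(e_i;n_i,\hat p)<\alpha/n$. Define
$$
T_n=\min_{1\le i\le n}G(e_i;n_i,\hat p),\qquad T_n^{(1)}=\max_{i\in\mathcal C}G(e_i;n_i,\hat p).
$$
The test rejects $H_0$ when $T_n<\alpha/n$. Under $H_1$, it flags every clique node when $T_n^{(1)}<\alpha/n$.

## 3 Theory under the Erdős–Rényi model

Both $p$ and $m$ may depend on $n$, and all limits are taken as $n\to\infty$.

### 3.1 Statistical guarantees under $H_0$

**Assumption 3.1.** $p\to0$.

**Remark 3.1.** Sengupta (2018) assumes that $p^{1-2\delta}\log n\to0$ for some $\delta\in(0,1/2)$, and that $np/\log n\to\infty$. The first of these conditions alone implies Assumption 3.1.

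The following lemma bounds the cost of conditioning on $M$.

**Lemma 3.1.** *Let $D$ be an integer with $1\le D\le n-1$, and put*
$$
s=n-1+\binom D2,\qquad \kappa=\frac{N+1}{N+1-s}.
$$
*For every node $i$, all $p,q\in(0,1)$, $t>0$, and $\ell\in\{0,\dots,N\}$,*
$$
P_p\big[d_i\le D,\ G(e_i;n_i,q)<t\ \big|\ M=\ell\big]\le\kappa\,t\,\frac{\mu_N(q)}{b(\ell;N,q)}.
$$
*When $q=\ell/N$, the right side equals $\kappa t$.*

**Theorem 3.1.** *Let $D=\lceil 2np+3\log n\rceil$. If $H_0$ holds and $D\le n-1$, then*
$$
P[T_n<\alpha/n]\le\kappa\alpha+n^{-2}.
$$
*Under Assumption 3.1 this bound is $\alpha+O(p^2+1/n)$, so*
$$
\limsup_{n\to\infty}P[T_n<\alpha/n]\le\alpha .
$$

**Remark 3.2.** The bound is informative at moderate sizes. For $n=500$, $p=0.05$ and $\alpha=5\%$, we have $D=69$, and the false alarm rate is below $5.12\%$.

Theorem 3.1 of Sengupta (2018) is displayed with a strict inequality, although its proof ends with an upper bound tending to $\alpha$. The theorem above gives the conclusion of that proof. The strict statement is also true under the original assumptions, and it follows from the same lemma by a counting argument.

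**Proposition 3.1.** *If $H_0$ and Assumption 3.1 hold, and $np\ge\log n$ for all large $n$, then*
$$
\limsup_{n\to\infty}P[T_n<\alpha/n]\le\sqrt{1+2\alpha}-1<\alpha .
$$

### 3.2 Statistical guarantees under $H_1$

**Assumption 3.2.** $m/n\to0$ and $m^2/\max(n^2p^3,\log n)\to\infty$.

**Remark 3.3.** With $c_n=\binom m2/N$, Sengupta (2018) assumes $c_n/p\to0$ and $c_n/\max(p^3,n^{-2}\log n)\to\infty$. These conditions imply Assumption 3.2, which relaxes $m=o(n\sqrt p)$ to $m=o(n)$.

**Theorem 3.2.** *If $H_1$ and Assumptions 3.1 and 3.2 hold, then*
$$
P[T_n^{(1)}<\alpha/n]\to1\qquad\text{and}\qquad P[T_n<\alpha/n]\to1 .
$$

**Remark 3.4.** This contains Theorem 3.2 of Sengupta (2018). We retain that paper's idea of applying a Chernoff bound to the $\binom{m-1}{2}$ edges forced into the egonet of each clique node. The saving is that a bound on the mean of $\hat p$ suffices.

## 4 Discussion

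The proof of Theorem 3.1 uses only two properties of egonet p-values: they are valid when the parameter is known, and with high probability each is computed by inspecting $o(n^2)$ pairs. The accuracy of $\hat p$ and the location of the critical value play no role. This explains why the lower bound on $p$ and the logarithmic condition on its decay can both be dropped.

Our results concern the Erdős–Rényi model only. We have not determined whether the false alarm rate is at most $\alpha$ for every $n$ and $p$.

## Supplementary material

We use two standard facts about $X\sim\text{Binomial}(L,q)$. First, $E[\exp X]\le(1+2q)^L\le\exp(2Lq)$, so Markov's inequality gives
$$
G(k;L,q)\le\exp(2Lq-k). \tag{2}
$$
In particular, with $D=\lceil2np+3\log n\rceil$,
$$
P_p\big[\max_i d_i>D\big]\le n\exp(2np-D)\le n^{-2}. \tag{3}
$$
This is the value of $D$ in all proofs after that of the lemma. Second, for $0<q<1$ and $1\le k\le L$,
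$$
\frac{b(k-1;L,q)}{b(k;L,q)}=\frac{k(1-q)}{(L-k+1)q}. \tag{4}
$$
This ratio is at most $1$ exactly when $k\le(L+1)q$. Thus $Lq$ is a mode whenever it is an integer.

### Proof of Lemma 3.1

For $0\le k<L$ we have
$$
L\,b(k;L-1,q)=(L-k)\,b(k;L,q)+(k+1)\,b(k+1;L,q),
$$
since the two terms on the right are $1-q$ and $q$ times the left side. The right side is at most $(L+1)\mu_L(q)$. Maximizing over $k$ shows that $(L+1)\mu_L(q)$ is nondecreasing in $L$, and therefore
$$
\mu_L(q)\le\kappa\,\mu_N(q)\qquad\text{for }N-s\le L\le N. \tag{5}
$$

Let $F=\{d_i\le D,\ G(e_i;n_i,q)<t\}$. Under $P_q$, reveal the $n-1$ pairs containing $i$, and then the $n_i$ pairs of its neighbors. This determines whether $F$ occurs, and on $F$ at most $s$ pairs are revealed.

Given any such outcome in $F$, the count $M$ is a known integer plus a $\text{Binomial}(L,q)$ variable with $N-s\le L\le N$. By (5), it equals $\ell$ with probability at most $\kappa\mu_N(q)$. Together with (1), this gives $P_q[F,\ M=\ell]\le t\kappa\mu_N(q)$.

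Given $M=\ell$, both $P_p$ and $P_q$ are uniform on networks with $\ell$ edges. Hence
$$
P_p[F\mid M=\ell]=\frac{P_q[F,\ M=\ell]}{P_q[M=\ell]}\le\kappa t\,\frac{\mu_N(q)}{b(\ell;N,q)} .
$$
If $q=\ell/N$, then $\ell$ is a mode and the last fraction is $1$. $\square$

### Proof of Theorem 3.1

If $M\in\{0,N\}$, every p-value equals $1$ and no node is flagged. Given $M=\ell$ with $0<\ell<N$, the estimate $\hat p$ is the constant $\ell/N$. By Lemma 3.1, each node then has conditional probability at most $\kappa\alpha/n$ of being flagged and having degree at most $D$. Summing over nodes, averaging over $M$, and using (3), we obtain
$$
P[T_n<\alpha/n]\le\kappa\alpha+n^{-2}.
$$
If $p\to0$, then $D\le n-1$ for large $n$ and $s/N=O(p^2+1/n)$. Thus $\kappa=1+O(p^2+1/n)$. $\square$

### Proof of Proposition 3.1

We use the familiar device of adding a twin node and applying the Cauchy–Schwarz inequality.

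Put $\pi=P_p[T_n<\alpha/n]$. Draw an Erdős–Rényi network $A'$ on $n+1$ nodes with edge probability $p$. For each node $j$, run the test on the $n$-node network $A'-j$. If the test rejects, let $j$ *choose* one flagged node uniformly, with independent randomization for different $j$. Write $j\to i$ if $j$ chooses $i$ and $A'_{ij}=0$. Let $Z$ count the nodes that receive an arrow. It suffices to show that
$$
(1-p)\left(\pi+\frac{\pi^2}{2}\right)\le E[Z]\le\alpha+o(1).
$$

*Lower bound.* Fix $i\ne j$. Let $Y$ be the conditional probability that $j$ chooses $i$, given $A'-\{i,j\}$. By symmetry, $E[Y]=\pi/n$. Given $A'-\{i,j\}$, the events "$j$ chooses $i$", "$i$ chooses $j$" and "$A'_{ij}=0$" depend on disjoint sets of independent variables. Their conditional probabilities are $Y$, $Y$ and $1-p$. Hence
$$
P[j\to i]=(1-p)\frac{\pi}{n},\qquad P[j\to i,\ i\to j]=(1-p)E[Y^2]\ge(1-p)\frac{\pi^2}{n^2}.
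$$
For fixed $j$, the $n$ events $j\to i$ are disjoint, so $P[Z\ge1]\ge(1-p)\pi$.

Let $R$ count the unordered pairs with arrows in both directions. There are $\binom{n+1}{2}\ge n^2/2$ candidates, so $E[R]\ge(1-p)\pi^2/2$. The pairs counted by $R$ are disjoint because each node sends at most one arrow. Thus $Z\ge2R$, which implies $Z\ge\mathbf 1\{Z\ge1\}+R$. Taking expectations gives the lower bound.

*Upper bound.* Let $N'=\binom{n+1}{2}$ and let $M'$ be the edge count of $A'$. Let $\Gamma$ be the event that all degrees of $A'$ are at most $D$ and $|M'-N'p|\le N'p/2$. By (2) and Chebyshev's inequality,
$$
E[Z\mathbf 1_{\Gamma^c}]\le(n+1)\left(\frac{n+1}{n^3}+\frac{4}{N'p}\right)\to0 .
$$

Now condition on $M'=\ell$, where $|\ell-N'p|\le N'p/2$, and set $q=(\ell-D)/N'$. Since $np\ge\log n$, we have $D=O(np)$ and $D/\ell=O(1/n)$. In particular, $q\in(0,1)$ for large $n$.

On $\Gamma$, every $A'-j$ has edge density at least $q$. If $j\to i$, then $i$ has the same egonet in $A'$ as in $A'-j$. Since $G$ is nondecreasing in its last argument, on $\Gamma$ every node counted by $Z$ satisfies $d_i\le D$ and $G(e_i;n_i,q)<\alpha/n$ in $A'$. We apply Lemma 3.1 on $n+1$ nodes, where again $\kappa\to1$ and the mode is $N'q=\ell-D$. This gives
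$$
E[Z\mathbf 1_\Gamma\mid M'=\ell]\le(1+o(1))\,\alpha\,\frac{b(\ell-D;N',q)}{b(\ell;N',q)} .
$$
By (4), the last fraction is at most
$$
\left(\frac{\ell}{\ell-D}\cdot\frac{N'-\ell+D}{N'-\ell}\right)^{D}=\big(1+O(1/n)\big)^{D}=1+O(p).
$$
These estimates are uniform in $\ell$, so $E[Z]\le\alpha+o(1)$. $\square$

### Proof of Theorem 3.2

Adding the clique raises each degree by less than $m$. By (3), with probability at least $1-n^{-2}$ we have $2n_i\le(m+D)^2$ for all $i$. Every $i\in\mathcal C$ has $e_i\ge\binom{m-1}{2}$. On this event, (2) therefore gives
$$
T_n\le T_n^{(1)}\le\exp\left\{(m+D)^2\hat p-\binom{m-1}{2}\right\}. \tag{6}
$$
Since $E[\hat p]\le p+m^2/n^2$,
$$
\frac{E[(m+D)^2\hat p]}{m^2}\le2\left(p+\frac{m^2}{n^2}+\frac{D^2}{n^2}+\frac{D^2p}{m^2}\right)\to0 .
$$
For the last term, note that $D^2p$ is $O(n^2p^3)$ if $np\ge\log n$, and is $O(n^{-1}\log^3n)$ otherwise.

By Markov's inequality and $\binom{m-1}{2}\sim m^2/2$, the exponent in (6) is at most $-m^2/4$ with probability tending to $1$. Finally, $\exp(-m^2/4)<\alpha/n$ for large $n$, because $m^2/\log n\to\infty$. $\square$

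## References

Arias-Castro, E. and Verzelen, N. (2013). Community detection in random networks. arXiv:1302.7099.

Arratia, R. and Gordon, L. (1989). Tutorial on large deviations for the binomial distribution. *Bulletin of Mathematical Biology*, 51(1):125–131.

Bhadra, S. and Sengupta, S. Detecting and localizing anomalous cliques in inhomogeneous networks using egonets. Later version of arXiv:1807.08925.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *The Annals of Probability*, 8(4):745–764.

Diaconis, P. and Freedman, D. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *Journal of Theoretical Probability*, 1:381–410.

Dümbgen, L., Samworth, R. J., and Wellner, J. A. (2021). Bounding distributional errors via density ratios. *Bernoulli*, 27(2):818–852. arXiv:1905.03009.

Janson, S., Łuczak, T., and Ruciński, A. (2000). *Random Graphs*. Wiley.

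Sengupta, S. (2018). Anomaly detection in static networks using egonets. arXiv:1807.08925.
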